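\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\as}{\xrightarrow{\text{a.s.}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

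\begin{document}

\begin{center}
{\bf\large An Elementary Proof of the Limit Theorems for Linear Shrinkage\\ of a Large Dimensional Precision Matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The optimal linear shrinkage estimator of Bodnar, Gupta and Parolya rests on the almost sure limits of the Frobenius norm and of the weighted traces of the inverse sample covariance matrix, when the dimension $p$ and the sample size $n$ grow so that $p/n\to c$. We give a short, self-contained proof of these limits under the original assumptions. It uses no limiting spectral distribution, no complex analysis and no theorem from random matrix theory. One leave-one-out identity is applied twice. On a part of the sample it leads to a lower bound for the smallest eigenvalue. On the whole sample its first two Taylor coefficients give the limits. Two moments suffice for the Frobenius norm. The same argument covers the pseudo-inverse for $c>1$, where one of the original formulas needs a correction.
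\end{abstract}

\section{Introduction}

Portfolio weights, discriminant rules and spatial filters are all functions of the precision matrix $\bSigma_n^{-1}$. For a fixed number of variables $p$ it can be estimated by inverting the sample covariance matrix $\bS_n$. When $p/n\to c>0$ this estimator is inconsistent, and a common remedy is to shrink towards a target (see, e.g., Ledoit and Wolf (2004)).

Bodnar, Gupta and Parolya (2013), cited below as BGP, shrink $\bS_n^{-1}$ itself. Their main results, Theorems 3.1 and 3.2, give the almost sure behavior of $p^{-1}\|\bS_n^{-1}\|_F^2$ and of $\tr(\bS_n^{-1}\bTheta)$ for $c<1$. The first needs two moments and the second $4+\varepsilon$ moments. Their Theorem 3.3 concerns the pseudo-inverse for $c>1$, which was studied further by Bodnar and Parolya (2024).

The known route to these results has two separate parts. The first is a limit theorem for the resolvent $(\bS_n-z\bI)^{-1}$, followed by an analysis of the limiting equation near $z=0$. Here BGP rely on Silverstein (1995), Silverstein and Choi (1995) and Rubio and Mestre (2011). Stark and D\"ornemann (2026) found a counterexample to an averaging lemma of the last paper and reproved its almost sure statement for $\bS_n$ under eight moments. The second part is a lower bound for the smallest eigenvalue. BGP leave it implicit, but it is needed to interchange $n\to\infty$ and $z\to0$, since a single small eigenvalue can dominate $\|\bS_n^{-1}\|_F^2$. Such bounds are due to Bai and Yin (1993) under four moments and to Tikhomirov (2015, 2016) under two moments or fewer. Another approach is the barrier method of Batson et al.\ (2012) and Srivastava and Vershynin (2013), refined by Yaskov (2014, 2016b) and by Chafa\"{\i} and Tikhomirov (2018). Its simple form requires $c$ to be small, and the refinements that reach every $c<1$ are considerably more technical.

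The purpose of this paper is to obtain both parts from one relation,
\begin{equation}\label{key}
(\bS_n+t\bI)^{-1}\bigl(b(t)\bSigma_n+t\bI\bigr)\simeq\bI,
\qquad b(t)=1-\frac1n\tr\bigl[\bS_n(\bS_n+t\bI)^{-1}\bigr],
\end{equation}
where $t>0$ is fixed and $\simeq$ means that weighted traces agree asymptotically. Two observations shorten the proof.

First, $b(t)\ge1-p/n$, so for $c<1$ relation \eqref{key} bounds $p^{-1}\tr(\bS_n+t\bI)^{-1}$ by a constant \emph{which does not depend on $t$}. We use this on a part of the sample. It allows the barrier to start as close to zero as we wish, and then the crudest barrier step, applied to the remaining observations, carries it past zero for every $c<1$. No nets and no sharp constants are needed.

Second, the limit of the random number $b(t)$ is never identified. Once the eigenvalues stay away from zero, we expand \eqref{key} in $t$ and compare two coefficients. For $c<1$ this gives two linear relations, and they are the theorem. Existence, uniqueness, stability and boundary behavior of the solution of the Marchenko--Pastur equation play no role.

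The individual tools are not new. Relation \eqref{key} is a known intermediate step towards the Marchenko--Pastur equation (see, e.g., Silverstein (1995), Rubio and Mestre (2011), Stark and D\"ornemann (2026)). We prove it by the usual martingale and leave-one-out argument (see, Bai et al.\ (2007), Bai and Zhou (2008), Yaskov (2016a)). The barrier step is a rough version of the one of Srivastava and Vershynin (2013), and holding back a part of the sample is the familiar device of sprinkling. The contribution lies in the way they are combined. Apart from basic probability and linear algebra, we quote only Burkholder's inequality.

Section 2 fixes the model. The limit theorems are stated in Section 3, and Section 4 derives the optimality of the shrinkage estimator from them. Section 5 is a summary. All proofs are in the appendix (Section 6).

\section{Assumptions and notations}

Throughout, $p=p(n)$ and $p/n\to c\in(0,+\infty)$. The notation is as follows.
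\begin{itemize}
\item $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$ are the spectral, Frobenius and trace norms. We write $\bA\preceq\bB$ if $\bB-\bA$ is positive semi-definite.
\item $\bX_n$ is a $p\times n$ matrix with columns $\bx_1,\dots,\bx_n$. Its entries are independent copies of a real random variable $\xi_n$ with $E\xi_n=0$ and $E\xi_n^2=1$. The dependence between the matrices for different $n$ is arbitrary.
\item $\bSigma_n$ is nonrandom and positive definite, and $H_n$ is the empirical distribution function of its eigenvalues.
\item The observations are $\by_k=\bSigma_n^{1/2}\bx_k$, and $\bS_n=n^{-1}\sum_{k=1}^n\by_k\by_k'$. Its Moore--Penrose inverse is $\bS_n^+$.
\end{itemize}
We refer to the following conditions, of which the last three are those of BGP.
\begin{description}
\item[(A0)] The family $\{\xi_n^2\}$ is uniformly integrable.
\item[(A1)] $H_n$ converges weakly to a distribution function $H$.
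\item[(A2)] $\sup_nE|\xi_n|^{4+\varepsilon}<\infty$ for some $\varepsilon>0$.
\item[(A3)] $h_0\bI\preceq\bSigma_n\preceq h_1\bI$ for all large $n$, with constants $0<h_0\le h_1<\infty$.
\end{description}
Condition (A0) adds nothing to the hypotheses of BGP. It holds when the law of the entries does not depend on $n$, as in the theorem of Silverstein (1995) on which their Theorem 3.1 is based, and it also follows from (A2).\footnote{If the law depends on $n$, some uniformity is necessary. When $\xi_n$ takes each of the values $\pm n^2$ with probability $1/(2n^4)$ and is zero otherwise, almost surely $\bS_n=\mathbf0$ for all large $n$.}

A sequence of nonrandom $p\times p$ matrices $\bTheta$ is called \emph{admissible} if
\[
\|\bTheta\|_2=O(1/p),\qquad\text{or if (A2) holds and }\|\bTheta\|_{tr}=O(1).
\]
In both cases the trace norm is bounded. Similarly to Dobriban and Sheng (2021), we write
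\[
\bA_n\simeq\bB_n\quad\text{if}\quad\tr[\bTheta(\bA_n-\bB_n)]\as0\quad\text{for every admissible }\bTheta.
\]
Such relations can be added. They can be multiplied by nonrandom matrices with bounded spectral norm and by almost surely bounded sequences of random scalars. Moreover, $\|\bA_n-\bB_n\|_2\as0$ implies $\bA_n\simeq\bB_n$.

\section{Limit theorems for the inverse sample covariance matrix}

\subsection{Case $c<1$}

The main result is the following.

\begin{theorem}\label{th1}
Assume (A0) and (A3), and let $c\in(0,1)$. Then almost surely $\bS_n$ is invertible for all large $n$, and
\begin{equation}\label{main}
\bS_n^{-1}\simeq\frac{\bSigma_n^{-1}}{1-c},\qquad
\bS_n^{-2}\simeq\frac{\bSigma_n^{-2}}{(1-c)^2}+\frac{c\,\tr(\bSigma_n^{-1})}{p(1-c)^3}\,\bSigma_n^{-1}.
\end{equation}
In particular,
\begin{equation}\label{frob}
\frac1p\left|\|\bS_n^{-1}\|_F^2-\frac{\|\bSigma_n^{-1}\|_F^2}{(1-c)^2}-\frac{c\,\|\bSigma_n^{-1}\|_{tr}^2}{p(1-c)^3}\right|\as0.
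\end{equation}
If (A1) holds, then
\begin{equation}\label{psi}
\frac1p\|\bS_n^{-1}\|_F^2\as\frac1{(1-c)^2}\int\frac{dH(\tau)}{\tau^2}+\frac c{(1-c)^3}\left(\int\frac{dH(\tau)}\tau\right)^2.
\end{equation}
If (A2) holds, then for every nonrandom $\bTheta$ with uniformly bounded trace norm
\begin{equation}\label{weighted}
\left|\tr(\bS_n^{-1}\bTheta)-\frac1{1-c}\tr(\bSigma_n^{-1}\bTheta)\right|\as0.
\end{equation}
\end{theorem}

Statement \eqref{psi} is Theorem 3.1 of BGP, and \eqref{frob} together with \eqref{weighted} is their Theorem 3.2. Here \eqref{frob} requires neither (A1) nor (A2), while \eqref{weighted} requires neither (A1) nor symmetry or definiteness of $\bTheta$.

\subsection{Case $c>1$}

Let $v_n$ be the unique positive solution of the first equation below, and define $w_n$ by the second:
\begin{equation}\label{vw}
\frac1{v_n}=\frac cp\tr\bigl[(\bSigma_n^{-1}+v_n\bI)^{-1}\bigr],\qquad
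\frac1{w_n}=\frac1{v_n^2}-\frac cp\tr\bigl[(\bSigma_n^{-1}+v_n\bI)^{-2}\bigr].
\end{equation}
These numbers are denoted by $x(0)$ and $x'(0)$ in BGP.

\begin{theorem}\label{th2}
Assume (A0) and (A3), and let $c\in(1,+\infty)$. Then
\begin{equation}\label{pseudo}
\left|\frac1p\|\bS_n^+\|_F^2-\frac{w_n}c\right|\as0,\qquad
\left|\frac1p\tr(\bS_n^+)-\frac{v_n}c\right|\as0,
\end{equation}
and
\begin{equation}\label{pseudo2}
\bS_n^+\simeq w_n\bSigma_n(v_n\bSigma_n+\bI)^{-2}.
\end{equation}
\end{theorem}

The limits \eqref{pseudo} are the first assertion of Theorem 3.3 of BGP and the case $\bTheta=\bI$ of its second assertion, now under two moments. For a general $\bTheta$ the second assertion is false as stated. It approximates $p^{-1}\tr(\bTheta\bS_n^+)$ by $y/c$, where
\[
\frac1y=\frac cp\tr\bigl[(\bSigma_n^{-1/2}\bTheta\bSigma_n^{-1/2}+y\bI)^{-1}\bigr],
\]
and this is not linear in $\bTheta$. For example, let $p=2n$ and $\bSigma_n=\bI$, and let $\bTheta$ be diagonal with $n$ entries equal to $1$ and $n$ entries equal to $4$. Then $y/c=1$. However, $v_n=1$ and $w_n=2$, so $\bS_n^+\simeq\bI/2$ and the true limit is $5/4$. The correct formula \eqref{pseudo2} agrees with Corollary 2.3 of Bodnar and Parolya (2024), who assume $4+\varepsilon$ moments.

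\section{Estimation of unknown parameters}

Let $c<1$ and let $\bPi_0\ne\mathbf0$ be a nonrandom symmetric target. The estimator of BGP is $\widehat\bPi_{OLSE}=\widehat\alpha\bS_n^{-1}+\widehat\beta\bPi_0$, where
\[
\widehat\alpha=1-\frac pn-\frac{n^{-1}\|\bS_n^{-1}\|_{tr}^2\|\bPi_0\|_F^2}{\|\bS_n^{-1}\|_F^2\|\bPi_0\|_F^2-(\tr(\bS_n^{-1}\bPi_0))^2},\qquad
\widehat\beta=\frac{\tr(\bS_n^{-1}\bPi_0)}{\|\bPi_0\|_F^2}\Bigl(1-\frac pn-\widehat\alpha\Bigr).
\]
Theorem \ref{th1} shows that it asymptotically attains the loss of the oracle.

\begin{corollary}\label{cor}
Assume (A2) and (A3), and let $c\in(0,1)$. Then
\[
\frac1p\|\widehat\bPi_{OLSE}-\bSigma_n^{-1}\|_F^2-\min_{\alpha,\beta}\frac1p\|\alpha\bS_n^{-1}+\beta\bPi_0-\bSigma_n^{-1}\|_F^2\as0.
\]
\end{corollary}

\section{Summary}

The limit theorems behind linear shrinkage of the precision matrix follow from the single relation \eqref{key}. It provides the starting point for the bound on the smallest eigenvalue, and its Taylor coefficients provide the limits, both for $c<1$ and for $c>1$. The proof is short because it determines neither the limiting spectral distribution nor the position of its lower edge.

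\section{Appendix}

We assume (A0) and (A3) and drop the subscript $n$ from matrices. By $E_k$ we denote the conditional expectation given $\bx_1,\dots,\bx_k$.

Burkholder's inequality (Burkholder (1973)), combined with Minkowski's inequality, states that for $r\ge2$ and martingale differences $D_k$,
\begin{equation}\label{burk}
\Bigl\|\sum_kD_k\Bigr\|_{L^r}^2\le C_r\sum_k\|D_k\|_{L^r}^2,
\end{equation}
where $C_r$ depends only on $r$. By the Borel--Cantelli lemma it has the following consequence.
\begin{description}
\item[(B)] Let $r>2$. A sum of $O(n)$ martingale differences with $\max_k\|D_k\|_{L^r}=O(1/n)$ has $r$th absolute moment $O(n^{-r/2})$. Hence it tends to zero in $L^r$ and almost surely.
\end{description}
All almost sure statements below come from (B). Therefore Lemmas \ref{lem2} and \ref{lem3} hold, with the same proofs, for any data matrix whose two dimensions are asymptotically proportional to $n$. We use this for a block of columns of $\bX$ and for $\bX'$.

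\begin{lemma}\label{lem1}
Let $\bx$ be a column of $\bX$. For every $\delta>0$ there is $K_\delta$, independent of $n$, such that
\[
E\bigl|\zeta\,(\bx'\bB\bx-\tr\bB)\bigr|\le\delta\|\bB\|_{tr}+K_\delta\|\bB\|_F\,(E\zeta^2)^{1/2}
\]
for every nonrandom matrix $\bB$ and every random variable $\zeta$ with $|\zeta|\le1$, which may depend on $\bx$.
\end{lemma}

\begin{proof}
By (A0), choose $L$ with $E\xi_n^2\mathbf1_{\{|\xi_n|>L\}}\le(\delta/4)^2$ for all $n$. Let $\bz$ have the coordinates $x_i\mathbf1_{\{|x_i|\le L\}}-Ex_i\mathbf1_{\{|x_i|\le L\}}$. They are independent, centered, bounded by $2L$ and of variance at most $1$. Thus
\[
\Var(\bz'\bB\bz)\le4L^2\sum_iB_{ii}^2+\sum_{i<j}(B_{ij}+B_{ji})^2\le(4L^2+2)\|\bB\|_F^2.
\]
The coordinates of $\bx-\bz$ are independent, centered and of variance at most $(\delta/4)^2$. Put
\[
D=\bx'\bB\bx-\bz'\bB\bz=(\bx-\bz)'\bB\bx+\bz'\bB(\bx-\bz).
\]
If $\bB=\bu\bv'$ with unit vectors $\bu,\bv$, the Cauchy--Schwarz inequality gives $E|D|\le\delta/2$. By the singular value decomposition, $E|D-ED|\le\delta\|\bB\|_{tr}$ for every $\bB$. Finally, write $\bx'\bB\bx-\tr\bB=(D-ED)+(\bz'\bB\bz-E\bz'\bB\bz)$, multiply by $\zeta$, and apply the Cauchy--Schwarz inequality to the second term.
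\end{proof}

The next lemma is relation \eqref{key}.

\begin{lemma}\label{lem2}
Fix $t>0$. Let $\bQ=(\bS+t\bI)^{-1}$ and $b=1-\frac1n\tr(\bQ\bS)=1-\frac pn+\frac tn\tr\bQ$. Then $\bQ(b\bSigma+t\bI)\simeq\bI$.
\end{lemma}

\begin{proof}
The matrix $\bQ_k=(\bS-\by_k\by_k'/n+t\bI)^{-1}$ is independent of $\bx_k$, and $\|\bQ_k\|_2\le1/t$. Put $b_k=(1+\by_k'\bQ_k\by_k/n)^{-1}\in(0,1]$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
\bQ_k-\bQ=\frac{b_k}n\bQ_k\by_k\by_k'\bQ_k,\qquad\bQ\by_k=b_k\bQ_k\by_k.
\end{equation}
In particular $\by_k'\bQ\by_k/n=1-b_k$. So $b$ is the average of the $b_k$, and $Eb=Eb_1$.

\emph{Step 1: $\bQ\simeq E\bQ$.} For an admissible $\bTheta$ let
\[
\Delta_k=\tr[\bTheta(\bQ_k-\bQ)]=\frac{b_k}n\by_k'\bQ_k\bTheta\bQ_k\by_k.
\]
Since $E_k\bQ_k=E_{k-1}\bQ_k$, we have $\tr[\bTheta(\bQ-E\bQ)]=-\sum_k(E_k-E_{k-1})\Delta_k$. By (B) it suffices to show that $\|\Delta_k\|_{L^r}=O(1/n)$ for some $r>2$.

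From $\bQ_k^2\preceq\bQ_k/t$ we get $|\Delta_k|\le\|\bTheta\|_2/t$, which settles the case $\|\bTheta\|_2=O(1/p)$. Under (A2) take $r=2+\varepsilon/2$. Conditionally on $\bQ_k$, inequality \eqref{burk} applied to the coordinates of $\bx_k$ gives $\|\bu'\bQ_k\by_k\|_{L^{2r}}\le C$ for all unit vectors $\bu$, with $C$ independent of $n$. The singular value decomposition of $\bTheta$ and the Cauchy--Schwarz inequality then give $\|\Delta_k\|_{L^r}\le C^2\|\bTheta\|_{tr}/n$.

\emph{Step 2: $\Var b_1\to0$.} The matrix $\bSigma^{1/2}\bQ_1\bSigma^{1/2}/n$ has trace norm $O(1)$ and Frobenius norm $O(n^{-1/2})$. Lemma \ref{lem1}, applied conditionally on $\bQ_1$ with $\zeta=1$ and arbitrary $\delta$, yields
\[
\frac1nE\bigl|\by_1'\bQ_1\by_1-\tr(\bSigma\bQ_1)\bigr|\to0.
\]
By the bounds of Step 1 for $\bTheta=\bSigma/n$, this remains true when $\bQ_1$ inside the trace is replaced by the nonrandom matrix $E\bQ$. Since $b_1$ is a bounded Lipschitz function of $\by_1'\bQ_1\by_1/n\ge0$, its variance tends to zero.

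\emph{Step 3: the mean.} By symmetry and \eqref{SM}, $E(\bQ\bS)=E(b_1\bQ_1\by_1\by_1')$. By independence, $(E\bQ_1)\bSigma=E(\bQ_1\by_1\by_1')$. Hence, for unit vectors $\bu$ and $\bv$,
\[
\bu'\bigl[E(\bQ\bS)-(Eb)(E\bQ_1)\bSigma\bigr]\bv=E(\zeta\,\bx_1'\bB\bx_1),
\]
where $\zeta=b_1-Eb_1$ and $\bB=\bSigma^{1/2}\bv\bu'\bQ_1\bSigma^{1/2}$. As $\bB$ has rank one, $|\tr\bB|\le\|\bB\|_{tr}=\|\bB\|_F\le h_1/t$. By Lemma \ref{lem1}, applied conditionally on $\bQ_1$, and Jensen's inequality,
\[
|E(\zeta\,\bx_1'\bB\bx_1)|\le\frac{h_1}t\Bigl(\delta+(K_\delta+1)\sqrt{\Var b_1}\Bigr).
\]
This bound is uniform in $\bu$ and $\bv$, and $\delta$ is arbitrary. Moreover, \eqref{SM} gives $\mathbf0\preceq E(\bQ_1-\bQ)\preceq h_1\bI/(nt^2)$. Since $\bQ\bS=\bI-t\bQ$, we conclude that
\[
\bigl\|(E\bQ)\bigl((Eb)\bSigma+t\bI\bigr)-\bI\bigr\|_2\to0.
\]
By Step 1, $\bQ\simeq E\bQ$ and $b-Eb=\frac tn\tr(\bQ-E\bQ)\as0$. So both expectations can be removed.
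\end{proof}

The first application of Lemma \ref{lem2} keeps the eigenvalues away from zero.

\begin{lemma}\label{lem3}
If $c<1$, then $\liminf_n\lambda_{\min}(\bX\bX'/n)>0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\rho\in(c,1)$, let $K=K_{1/4}$, and put
\[
\phi=\frac\rho{\rho-c},\qquad\kappa=\frac1{32(K+1)^2},\qquad\eta=\frac1{2+4\phi/\kappa}.
\]
Call a matrix $\bM$ \emph{good} if it is positive definite and $\tr\bM^{-1}\le\phi$. A good matrix stays good when a positive semi-definite matrix is added.

\emph{Step 1: if $\bM$ is nonrandom and good, then $\bM+\bx\bx'-\eta\bI$ is good with probability at least $\kappa$.} We have $\bM\succeq\bI/\phi\succeq2\eta\bI$. Hence $\bR=(\bM-\eta\bI)^{-1}$ is positive definite, $\tr\bR\le2\phi$, and $\bR-\bM^{-1}=\eta\bR\bM^{-1}\preceq\eta\bR^2$. By the Sherman--Morrison formula,
\begin{equation}\label{step}
\tr(\bM+\bx\bx'-\eta\bI)^{-1}\le\phi+\eta\tr\bR^2-\frac{\bx'\bR^2\bx}{1+\bx'\bR\bx}.
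\end{equation}
Apply Lemma \ref{lem1} to $\bB=\bR^2/\tr\bR^2$ and $\zeta=\mathbf1_{\{\bx'\bB\bx>1/2\}}$. With $q=E\zeta$ it gives
\[
1=E\bx'\bB\bx\le\tfrac12+E(\zeta\,\bx'\bB\bx)\le\tfrac12+q+\tfrac14+K\sqrt q,
\]
so $q\ge2\kappa$. By Markov's inequality, $P(\bx'\bR\bx>2\phi/\kappa)\le\kappa$. Thus, with probability at least $\kappa$, both $\bx'\bR^2\bx>\frac12\tr\bR^2$ and $\bx'\bR\bx\le2\phi/\kappa$ hold. On this event the fraction in \eqref{step} is at least $\eta\tr\bR^2$, as required.

\emph{Step 2: a good starting matrix.} Let $m=\lfloor\rho n\rfloor$, fix any $t>0$, and put
\[
\bM_m=\sum_{k\le m}\bx_k\bx_k'+mt\bI.
\]
Apply Lemma \ref{lem2} to the first $m$ columns, with $\bSigma=\bI$ and $\bTheta=\bI/p$. It gives $(b+t)\frac mp\tr\bM_m^{-1}\as1$, where $b\ge1-p/m$. Therefore
\[
\limsup_n\tr\bM_m^{-1}\le\frac c{\rho-c}<\phi\quad\text{almost surely.}
\]
So, however small $t$ is, almost surely $\bM_m$ is good for all large $n$.

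\emph{Step 3: the remaining observations.} For $k=m+1,\dots,n$ put
\[
\bM_k=\bM_{k-1}+\bx_k\bx_k'-\eta J_k\bI,
\]
where $J_k=1$ if $\bM_{k-1}+\bx_k\bx_k'-\eta\bI$ is good and $J_k=0$ otherwise. If $\bM_m$ is good, then every $\bM_k$ is good, and $E_{k-1}J_k\ge\kappa$ by Step 1. By (B), $n^{-1}\sum_k(J_k-E_{k-1}J_k)\as0$. Positive definiteness of $\bM_n=\bX\bX'+(mt-\eta\sum_kJ_k)\bI$ now gives
\[
\liminf_n\lambda_{\min}(\bX\bX'/n)\ge\eta\kappa(1-\rho)-\rho t\quad\text{almost surely.}
\]
The constants $\eta$ and $\kappa$ do not depend on $t$, so the right-hand side is positive for small $t$.
\end{proof}

\noindent\textbf{Comparison of coefficients.} This is the second application of Lemma \ref{lem2}. Suppose that almost surely
\begin{equation}\label{exp}
\bQ(b\bSigma+t\bI)-\bI=\bA_0+t\bA_1+O(t^2),\qquad\bA_1=O(1),
\end{equation}
where $\bA_0$ and $\bA_1$ do not depend on $t$, and the bounds hold in spectral norm, uniformly in $t\in(0,1]$ and in all large $n$. Then
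\begin{equation}\label{coef}
\bA_0\simeq\mathbf0\qquad\text{and}\qquad\bA_1\simeq\mathbf0.
\end{equation}
Indeed, fix an admissible $\bTheta$. Almost surely the conclusion of Lemma \ref{lem2} holds for this $\bTheta$ and all $t\in\{1,\frac12,\frac13,\dots\}$. For these $t$ we obtain $\limsup_n|\tr(\bTheta\bA_0)|=O(t)$, so this upper limit is zero. Dividing \eqref{exp} by $t$, we then obtain $\limsup_n|\tr(\bTheta\bA_1)|=O(t)$, so it is zero as well.

Below we write $s_j=n^{-1}\tr[(\bS^+)^j]$ for $j=1,2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.} We have $\lambda_{\min}(\bS)\ge h_0\lambda_{\min}(\bX\bX'/n)$. By Lemma \ref{lem3}, almost surely $\bS^{-1}$ exists for large $n$ and $\|\bS^{-1}\|_2=O(1)$. Hence
\[
\bQ=\bS^{-1}-t\bS^{-2}+O(t^2),\qquad b=1-p/n+ts_1+O(t^2).
\]
Thus \eqref{exp} holds, and after replacing $p/n$ by $c$ the relations \eqref{coef} read
\[
(1-c)\bS^{-1}\bSigma\simeq\bI,\qquad(1-c)\bS^{-2}\bSigma\simeq\bS^{-1}+s_1\bS^{-1}\bSigma.
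\]
Multiply both from the right by $\bSigma^{-1}/(1-c)$. The first becomes the first relation in \eqref{main}, and with $\bTheta=\bI/n$ it gives
\[
s_1-\frac{c}{p(1-c)}\tr\bSigma^{-1}\as0.
\]
Substituting these two facts into the second relation completes the proof of \eqref{main}.

Statement \eqref{frob} is the second relation in \eqref{main} for $\bTheta=\bI/p$. Under (A1) it implies \eqref{psi}, because $\tau^{-1}$ and $\tau^{-2}$ are continuous on $[h_0,h_1]$. Under (A2) the first relation in \eqref{main} is \eqref{weighted}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.} For $a\ge0$ let $\bT_a=(a\bSigma+\bI)^{-1}$ and $g_n(a)=p^{-1}\tr\bT_a$. The function $g_n$ decreases from $1$ to $0$, and
\begin{equation}\label{slope}
-g_n'(a)\ge h_0/(1+ah_1)^2.
\end{equation}
The first equation in \eqref{vw} is equivalent to $g_n(v_n)=1-1/c$. So it has a unique positive solution, and $1/h_1\le(c-1)v_n\le1/h_0$. Put $\bT=\bT_{v_n}$. By \eqref{vw},
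\begin{equation}\label{ratio}
\frac{v_n}{w_n}=\frac cp\tr(\bSigma\bT-v_n\bSigma^2\bT^2)=\frac cp\tr(\bSigma\bT^2),
\end{equation}
which is bounded away from zero.

The matrices $\bS$ and $\bX'\bSigma\bX/n\succeq h_0\bX'\bX/n$ have the same nonzero eigenvalues. By Lemma \ref{lem3} for $\bX'$, almost surely $\bS$ has, for all large $n$, exactly $n$ nonzero eigenvalues $\lambda_i$, and they are bounded away from zero. Let $\bP$ be the orthogonal projection onto the kernel of $\bS$. Then
\[
t\bQ=\bP+t\bS^++O(t^2),\qquad\frac bt=\frac1n\sum_{i=1}^n\frac1{\lambda_i+t}=s_1-ts_2+O(t^2).
\]
Thus \eqref{exp} holds, and \eqref{coef} reads
\begin{equation}\label{two}
\bA_0=\bP(s_1\bSigma+\bI)-\bI\simeq\mathbf0,\qquad\bS^+(s_1\bSigma+\bI)\simeq s_2\bP\bSigma.
\end{equation}

Fix an admissible $\bTheta$. Almost surely the functions $a\mapsto\tr(\bTheta\bA_0\bT_a)$ tend to zero at every rational $a\ge0$ and are Lipschitz uniformly in large $n$. So they tend to zero uniformly on bounded sets, and we may take $a=s_1$. This gives $\bP\simeq\bT_{s_1}$. Since $\tr\bP=p-n$, it follows that $g_n(s_1)-g_n(v_n)\as0$. By \eqref{slope}, $s_1-v_n\as0$.

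Consequently $\bP\simeq\bT$, and the second relation in \eqref{two} becomes $\bS^+\simeq s_2\bSigma\bT^2$. Taking $\bTheta=\bI/n$ and using \eqref{ratio}, we get $v_n-s_2v_n/w_n\as0$, and hence $s_2-w_n\as0$. This proves \eqref{pseudo} and \eqref{pseudo2}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.} For symmetric matrices put $\langle\bA,\bB\rangle=p^{-1}\tr(\bA\bB)$. The statement does not change when $\bPi_0$ is rescaled, so let $\langle\bPi_0,\bPi_0\rangle=1$. Then $\|\bPi_0/p\|_{tr}\le1$, and $\bPi_0/p$ is admissible. Put $f=\langle\bS^{-1},\bS^{-1}\rangle$ and $g=\langle\bS^{-1},\bPi_0\rangle$. The minimizer $(\alpha^*,\beta^*)$ solves
\[
f\alpha+g\beta=\langle\bS^{-1},\bSigma^{-1}\rangle,\qquad g\alpha+\beta=\langle\bSigma^{-1},\bPi_0\rangle.
\]
The pair $(\widehat\alpha,\widehat\beta)$ solves the same system with the right-hand sides
\[
(1-p/n)f-(p/n)\langle\bS^{-1},\bI\rangle^2\qquad\text{and}\qquad(1-p/n)g.
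\]
By \eqref{main}, almost surely the right-hand sides of the two systems differ by $o(1)$, and $f$ and $g$ are bounded. By \eqref{main} and the Cauchy--Schwarz inequality, the determinant satisfies $f-g^2\ge c(1-c)^{-3}h_1^{-2}-o(1)$. Hence $\widehat\alpha-\alpha^*\as0$ and $\widehat\beta-\beta^*\as0$. By Pythagoras' theorem the excess loss equals $p^{-1}\|(\widehat\alpha-\alpha^*)\bS^{-1}+(\widehat\beta-\beta^*)\bPi_0\|_F^2$, which tends to zero almost surely.\hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 1532--1572.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1275--1294.

Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.

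Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

Bodnar, T., Gupta, A. K. and Parolya, N. (2013). Optimal linear shrinkage estimator for large dimensional precision matrix. arXiv:1308.0931. (Theorem numbers refer to the preprint with this title.)

Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792, version of March 2024.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 847--889.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. \emph{Ann. Statist.} 49, 918--943.

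Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81, 592--602.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55, 331--339.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 295--309.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.

Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

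Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d.\ entries. \emph{Adv. Math.} 284, 1--20.

Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.} 212, 289--314.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. \emph{Electron. Commun. Probab.} 19, no.~83.

Yaskov, P. (2016a). A short proof of the Marchenko--Pastur theorem. \emph{C. R. Math. Acad. Sci. Paris} 354, 319--322.

Yaskov, P. (2016b). Controlling the least eigenvalue of a random Gram matrix. \emph{Linear Algebra Appl.} 504, 108--123.

\endgroup
\end{document}
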